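\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\CCa}{CC_A}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\coNL}{\mathsf{coNL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NPSPACE}{\mathsf{NPSPACE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Strong periodic detectability with delay in discrete-event systems: from the detector to the self-composition}
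\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
This paper asks what the self-composition of a finite-state automaton (FSA) verifies if one omits the transitions that Zhang added to it in order to verify strong periodic detectability (SPD). We show, for all FSAs, that it verifies SPD \emph{with some delay $K$}: the state can periodically be recovered after at most $K$ further observations. For $n$ states the least delay, when one exists, is at most $\binom n2$ and can be $(\frac12-o(1))n^2$. Verifying SPD with a prescribed delay $K$ belongs to $\NL$ when $K$ is constant or at least $\binom n2$, but is $\PSPACE$-complete when $K=\lfloor n^\theta\rfloor$ for a rational $\theta\in(0,2)$. For $K=\lfloor cn^2\rfloor$ with rational $c>0$, it belongs to $\NL$ if and only if $c\ge\frac12$, with no complexity-theoretic hypothesis. These lower bounds use label sets that grow with $n$.

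\section{Introduction}

\subsection{Background}

A partially-observed system is \emph{detectable} if its outputs reveal its state. For \emph{discrete-event systems} modeled by \emph{finite-state automata} (FSAs), Shu, Lin, and Ying \cite{SLY} introduced several versions of this property. \emph{Strong detectability} requires that, on every run, the current state is known at all times after a bounded transient. \emph{Strong periodic detectability} (SPD) requires only that it is known at least once in every window of some fixed length.

Two structures of polynomial size are used to verify such properties. The \emph{detector} \cite{SL11} moves between subsets of state estimates with at most two elements. The \emph{self-composition} \cite{ZG} follows two runs with equal outputs. Zhang \cite{Z} pointed out that they behave differently for SPD. In a detector, both states of a pair may descend from the same state of the previous pair, and two runs cannot imitate this. Zhang therefore extended the self-composition by transitions that let one run jump onto the other, and proposed to study further how the two methods are related.

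We start from the structure that this extension replaces. If Zhang's criterion is applied to the self-composition without jumps, which property does it test? The answer is that it tests SPD for an observer who may wait for later outputs before naming a state. The detector corresponds to delay zero and the self-composition to unrestricted delay. This raises two more questions: how long may one have to wait, and how hard is verification for the delays in between?

We use the classes $\NL$ (nondeterministic logarithmic space) and $\PSPACE$ (polynomial space), together with the equalities $\NL=\coNL$ and $\PSPACE=\NPSPACE$ (see \cite{Sipser}).

\subsection{Literature review on periodic and delayed detectability}

\textbf{Results without delay}
For deadlock-free and divergence-free FSAs (Assumption~\ref{ass} below), SPD can be verified in polynomial time \cite{SL11} and is $\NL$-complete \cite{M}. Strong periodic D-detectability, where only specified pairs of states must be separated, is $\PSPACE$-complete \cite{BM}. Zhang \cite{Z} extended both upper bounds to all FSAs by characterizing the negations of the properties. That paper is the closest to ours. We reuse its treatment of unobservable cycles and its backward choice of pairs inside a sequence of estimates.

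\medskip\noindent
\textbf{Results with delay}
Shu and Lin \cite{SL13} introduced delayed versions of strong detectability, in which \emph{every} state after a transient must be recovered $K$ observations later. Zhang and Giua \cite{ZG} verified them for all FSAs by means of the self-composition. For $n$ states, delays beyond $n^2$ give nothing new, and verification takes polynomial time for every $K$ \cite{SL13,ZG}. To our knowledge the periodic property has not been studied with delay.

Estimates that use both earlier and later outputs also occur in symbolic dynamics. There the degree of a finite-to-one factor code is described by magic words and by mutually separated preimages \cite[Section~9.1]{LM}, and the class degree extends it to arbitrary factor codes \cite{AQ}. Theorem~\ref{thm:menger} is a duality of a similar kind. Those invariants describe typical output sequences, whereas SPD concerns all of them.

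\subsection{Contribution of the paper}

We write $K$-SPD for SPD with delay $K$ (Definition~\ref{def:KSPD}) and $n$ for the number of states. Our results are the following.
\begin{enumerate}
\item An FSA is $K$-SPD for some $K$ exactly when it passes Zhang's test on the unextended self-composition (Theorem~\ref{thm:menger}). No assumption on the FSA is needed.
\item The least such $K$ is at most $\binom n2$, and this bound is asymptotically attained, including the constant $\frac12$ (Theorem~\ref{thm:delay}).
\item Verification is easy for constant delays and for delays of at least $\binom n2$, and hard over a wide range in between (Tab.~\ref{tab}). In particular, $\frac12$ is also the exact threshold for verifying $\lfloor cn^2\rfloor$-SPD in $\NL$.
\end{enumerate}
Thus periodicity and delay, each of which is tractable alone, give a $\PSPACE$-complete problem together. The lower bounds in items 2 and 3 hold under Assumption~\ref{ass} with all events observable, and use polynomially many labels. When $K$ is part of the input, two labels suffice for $\PSPACE$-hardness (Remark~\ref{rem:binary}).

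\begin{table}[ht]
\centering
\begin{tabular}{c|c}
\hline\hline
delay $K(n)$ & verifying $K(n)$-SPD\\\hline
$0$ & $\NL$-complete (\cite{M,Z})\\
constant & in $\NL$ (Cor.~\ref{cor:upper})\\
$n^{\varepsilon}\le K(n)\le n^{2-\varepsilon}$ with $\varepsilon>0$ & $\PSPACE$-complete (Thm.~\ref{thm:pspace})\\
$K(n)\to\infty$ and $K(n)\le cn^2$ with $c<\frac12$ & not in $\NL$ (Thm.~\ref{thm:notNL})\\
$K(n)\ge\binom n2$ & in $\NL$ (Cor.~\ref{cor:upper})\\\hline
\end{tabular}
\caption{Complexity as a function of the delay. In the third and fourth rows, $K(n)$ is assumed to be computable in space $O(\log n)$.}
\label{tab}
\end{table}

The first result comes from Menger's theorem. For the others we build FSAs in which ambiguity is handed from one dying branch to the next. To reach the constant $\frac12$, many overlapping pairs of branches must each pass through nearly all pairs of states, while the graph of pairs stays acyclic. We achieve this with almost dilation-invariant sets of integers and Wilson's theorem on graph decompositions.

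Section~\ref{sec:pre} fixes notation, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We mostly follow the notation of \cite{Z}. The sets of finite and infinite words over $\Sigma$ are $\Sigma^*$ and $\Sigma^\omega$, the empty word is $\epsilon$, and $\llb i,j\rrb=\{i,\dots,j\}$. For a finite or infinite word $w=w_1w_2\cdots$ and integers $0\le i\le j\le|w|$, put $w[i,j]=w_{i+1}\cdots w_j$.

An FSA $\Scal=(X,T,X_0,\delta,\Sigma,\ell)$ has finite sets $X$ of states, $T$ of events, and $\Sigma$ of labels, initial states $X_0\subset X$, transitions $\delta\subset X\times T\times X$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$, extended letterwise to sequences. Events with label $\epsilon$ are \emph{unobservable}. The set $L^\omega(\Scal)$ consists of the event sequences of infinite transition sequences from $X_0$.

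We write $x\xRightarrow{\sigma}y$ if a possibly empty transition sequence with label sequence $\sigma$ leads from $x$ to $y$. Then $y$ is a \emph{$\sigma$-successor} of $x$, and $x$ is a \emph{$\sigma$-predecessor} of $y$. The \emph{current-state estimate} and the \emph{delayed estimate} \cite{SL13,ZG} are
\begin{align*}
\Mt(\Scal,\sigma)&=\{x\in X\mid x_0\xRightarrow{\sigma}x\text{ for some }x_0\in X_0\},\\
\Mt(\Scal,\sigma,\tau)&=\{x\in\Mt(\Scal,\sigma)\mid x\text{ has a $\tau$-successor}\}.
\end{align*}
We abbreviate $\Mt_w(i,j)=\Mt(\Scal,w[0,i],w[i,j])$. This is the estimate, made at time $j$, of the state at time $i$. It can only shrink as $j$ grows, and it is nonempty whenever $\Mt(\Scal,w[0,j])$ is. Cutting transition sequences at times $i$ and $i+1$ shows that, for $i<j$,
\begin{equation}\label{eq:link}
\begin{gathered}
\text{each state of $\Mt_w(i+1,j)$ has a $w_{i+1}$-predecessor in $\Mt_w(i,j)$,}\\
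\text{each state of $\Mt_w(i,j)$ has a $w_{i+1}$-successor in $\Mt_w(i+1,j)$.}
\end{gathered}
\end{equation}

The \emph{self-composition} $\CCa(\Scal)$ has states $X\times X$ and initial states $X_0\times X_0$. In one transition, either both components take observable transitions with the same label, or one component takes an unobservable transition. So a transition sequence with label sequence $\sigma$ leads from $(x,\bar x)$ to $(y,\bar y)$ exactly when $x\xRightarrow{\sigma}y$ and $\bar x\xRightarrow{\sigma}\bar y$. In particular, a pair is reachable exactly when its components lie in a common current-state estimate.

Our upper bounds do not use the following customary assumption.

\begin{assumption}\label{ass}
Every reachable state has an outgoing transition, and no reachable cycle consists of unobservable transitions only.
\end{assumption}

\section{Main results}\label{sec:main}

\subsection{Preliminary results}

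\begin{definition}[$K$-SPD]\label{def:KSPD}
Let $K\ge0$ be an integer. An FSA $\Scal$ is \emph{strongly periodically detectable with delay $K$} if there is a positive integer $k$, called a \emph{period}, with the following property. For every $s\in L^\omega(\Scal)$, with $w=\ell(s)$, and every integer $0\le t\le|w|$, there are integers $t\le i\le j\le|w|$ such that
\[
i-t<k,\qquad j-i\le K,\qquad |\Mt_w(i,j)|=1.
\]
\end{definition}

The case $K=0$ is SPD as defined in \cite{SL11,Z}, and $K$-SPD implies $(K+1)$-SPD. We call a time $i$ \emph{$K$-ambiguous} in $w$ if $i+K\le|w|$ and $|\Mt_w(i,i+K)|\ge2$. Such a time cannot serve as the $i$ of Definition~\ref{def:KSPD}.

Consider the following two conditions.
\begin{enumerate}
\item[(i)] $\CCa(\Scal)$ has a reachable state $(x,\bar x)$ with $x\ne\bar x$ such that an infinite sequence of unobservable transitions of $\Scal$ starts at $x$.
\item[(ii)] $\CCa(\Scal)$ has a reachable cycle
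$(x_0,\bar x_0)\xrightarrow{s_1}\cdots\xrightarrow{s_r}(x_r,\bar x_r)=(x_0,\bar x_0)$, with $r\ge1$, in which $x_i\ne\bar x_i$ for all $i$ and each event sequence $s_i$ produces exactly one label.
\end{enumerate}
The \emph{$\varepsilon$-extended self-composition} of \cite{Z} adds to $\CCa(\Scal)$ certain unobservable transitions from $(x,\bar x)$ to $(x,x)$ or $(\bar x,\bar x)$. Zhang proved that $\Scal$ is not SPD if and only if (i) or (ii) holds in the extended structure. Here (i) and (ii) always refer to $\CCa(\Scal)$ itself.

We will use the following published results.

\begin{proposition}[Menger; see \cite{BG}]\label{prop:menger}
Let $A$ and $B$ be sets of vertices of a finite directed graph. The maximum number of vertex-disjoint paths from $A$ to $B$ equals the minimum size of a set of vertices that meets every path from $A$ to $B$.
\end{proposition}

\begin{proposition}[\cite{Wilson}]\label{prop:wilson}
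Let $G$ be a finite simple graph with $e\ge1$ edges. For every sufficiently large $q\equiv1\pmod{2e}$, the edges of the complete graph on $q$ vertices can be partitioned into copies of $G$.
\end{proposition}

\begin{proposition}[\cite{Kozen,Wehar}]\label{prop:dfa}
Deciding whether given deterministic finite automata (DFAs) accept a common word is $\PSPACE$-complete. Moreover, there is $c_0>0$ such that, for every sufficiently large fixed $r$, no nondeterministic machine with a read-only input and a binary work tape decides this problem for $r$ DFAs in space $c_0r\log\nu$, where $\nu$ is the input length.
\end{proposition}

\subsection{Verifying strong periodic detectability with a given delay}

We begin with the negation of $K$-SPD. The \emph{look-ahead detector} $\Scal_{det}^K$ is the following directed graph. Its vertices are the pairs $(q,u)$, where $u\in\Sigma^K$ and $q$ is a two-element subset of $\Mt(\Scal,\sigma,u)$ for some $\sigma$. There is an edge from $(q,u)$ to $(q',u')$ if there are $a,b\in\Sigma$ such that $ub=au'$ and every state of $q'$ has an $a$-predecessor in $q$.

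\begin{theorem}\label{thm:neg}
For an FSA $\Scal$ and an integer $K\ge0$, consider the following conditions.
\begin{enumerate}
\item[(iii)] There is $w\in\Sigma^\omega$ in which all sufficiently large times are $K$-ambiguous.
\item[(iv)] $\Scal_{det}^K$ has a cycle.
\end{enumerate}
Then $\Scal$ is not $K$-SPD if and only if {\rm(i)} or {\rm(iii)} holds, and also if and only if {\rm(i)} or {\rm(iv)} holds.
\end{theorem}

\begin{proof}
Assume (i). Some $s\in L^\omega(\Scal)$ has a finite label sequence $w$ with $|\Mt(\Scal,w)|\ge2$. For $t=|w|$, the only choice in Definition~\ref{def:KSPD} is $i=j=t$, so $\Scal$ is not $K$-SPD.

Assume (iii). All prefixes of $w$ have nonempty estimates. K\"onig's lemma gives an infinite sequence $x_0\xRightarrow{w_1}x_1\xRightarrow{w_2}\cdots$ with $x_0\in X_0$, so $w=\ell(s)$ for some $s\in L^\omega(\Scal)$. Every large $t$ violates Definition~\ref{def:KSPD}, whatever $k$ is.

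Assume (iv). Take an infinite walk $(q_0,u_0),(q_1,u_1),\dots$ whose edges use letters $a_i,b_i$ with $u_{i-1}b_i=a_iu_i$. Then $u_i=a_{i+1}\cdots a_{i+K}$. Choose $\sigma$ with $q_0\subset\Mt(\Scal,\sigma)$. By induction $q_i\subset\Mt(\Scal,\sigma a_1\cdots a_i)$, and both states of $q_i$ have $u_i$-successors. Hence $w=\sigma a_1a_2\cdots$ satisfies (iii).

It remains to derive (iv) when $\Scal$ is not $K$-SPD and (i) fails. The failure of (i) gives
\begin{equation}\label{eq:finite}
|\Mt(\Scal,\ell(s))|=1\quad\text{whenever $s\in L^\omega(\Scal)$ and $\ell(s)$ is finite.}
\end{equation}
Let $v$ be the number of vertices of $\Scal_{det}^K$. Choose $w$ and $t$ violating Definition~\ref{def:KSPD} for $k=v+K+1$. By \eqref{eq:finite}, $|w|\ge t+k$, so the times $t,\dots,t+v$ are $K$-ambiguous. We choose two-element sets $q_i\subset\Mt_w(i,i+K)$ backward, as in \cite{Z}. The set $q_{t+v}$ is arbitrary. By \eqref{eq:link}, each state of $q_{i+1}$ has a $w_{i+1}$-predecessor in $\Mt_w(i,i+K+1)\subset\Mt_w(i,i+K)$. Let $q_i$ contain one such predecessor for each of the two states, and a second state of $\Mt_w(i,i+K)$ if these predecessors coincide. The $v+1$ vertices $(q_i,w[i,i+K])$ form a walk, which must contain a cycle.
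\end{proof}

\subsection{Verifying strong periodic detectability with some delay}

We can now identify the property tested by the unextended self-composition.

\begin{theorem}\label{thm:menger}
Let $\Scal$ be an FSA with $n$ states, and let $N=\binom n2$. If {\rm(i)} or {\rm(ii)} holds, then $\Scal$ is not $K$-SPD for any $K$. If neither holds, then $\Scal$ is $N$-SPD with period $N+1$.
\end{theorem}

\begin{proof}
Condition (i) excludes every delay by Theorem~\ref{thm:neg}. Under (ii), repeating the cycle gives two infinite runs with the same infinite label sequence that occupy different states at every large time. Thus (iii) holds for every $K$.

Suppose that neither condition holds. Let $s\in L^\omega(\Scal)$, $w=\ell(s)$, and $0\le t\le|w|$. If $|w|\le t+N$, then $i=j=|w|$ works by \eqref{eq:finite}. Otherwise put $j=t+N$, and form the layered graph whose vertices are
\[
(i,x),\qquad i\in\llb t,j\rrb,\quad x\in\Mt_w(i,j),
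\]
with an edge from $(i,x)$ to $(i+1,y)$ when $x\xRightarrow{w_{i+1}}y$. Call a path \emph{full} if it joins the first layer to the last. The layers are nonempty, and by \eqref{eq:link} every vertex lies on a full path.

Two disjoint full paths would give $N+1$ two-element subsets of $X$, one in each layer. Two of these subsets would be equal, say to $\{x,\bar x\}$. The part between them would lead in $\CCa(\Scal)$ from the reachable state $(x,\bar x)$ to $(x,\bar x)$ or $(\bar x,x)$. In the second case, append the same part with the components exchanged. Either way (ii) would hold.

So there are no two disjoint full paths, and by Proposition~\ref{prop:menger} one vertex $(i,x)$ lies on all full paths. A full path meets layer $i$ only once, and every vertex of that layer lies on a full path. Therefore $\Mt_w(i,j)=\{x\}$, where $i-t\le N$ and $j-i\le N$.
\end{proof}

\begin{corollary}\label{cor:upper}
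Verifying $K$-SPD belongs to $\NL$ if $K$ is constant or $K\ge\binom n2$. Deciding whether an FSA is $K$-SPD for some $K$ also belongs to $\NL$. If $K$ is part of the input, even in binary, verifying $K$-SPD belongs to $\PSPACE$.
\end{corollary}

\begin{proof}
Conditions (i) and (ii) can be checked by nondeterministic searches that store a constant number of states. With $\NL=\coNL$ and Theorem~\ref{thm:menger}, this settles $K\ge\binom n2$ and the existence of a delay.

Vertices and edges of $\Scal_{det}^K$ can be verified by nondeterministic searches in $\Scal$ and $\CCa(\Scal)$. So (iv) can be checked in nondeterministic space $O((K+1)\log|\Scal|)$, where $|\Scal|$ is the size of $\Scal$. This is logarithmic for constant $K$. It is polynomial in general, because Theorem~\ref{thm:menger} lets us replace $K$ by $\min\{K,\binom n2\}$. Now apply Theorem~\ref{thm:neg}.
\end{proof}

\begin{example}
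The FSA used in \cite{Z} to illustrate the $\varepsilon$-extension has initial state $x_0$, transitions labeled $a$ from $x_0$ to $x_1$ and $x_2$, and transitions labeled $b$ from $x_1$ to $x_1$ and $x_2$. Along $w=ab^\omega$ we have $\Mt_w(i,i)=\{x_1,x_2\}$ for $i\ge1$, so it is not SPD. Neither (i) nor (ii) holds, so some delay must work. Indeed $\Mt_w(i,i+1)=\{x_1\}$.

Next, keep the $a$-transitions and replace the $b$-transitions by $x_1\to x_0$, $x_2\to x_0$, and $x_1\to x_3$. Along $(ab)^\omega$, the estimates alternate between $\{x_1,x_2\}$ and $\{x_0,x_3\}$. One further output resolves each even time, and no delay resolves an odd time. This FSA is $1$-SPD, although it is neither SPD nor strongly detectable with any delay.
\end{example}

\subsection{Lower bounds for intermediate delays}

We reduce from a variant of corridor tiling (cf.\ \cite{vEB}). A \emph{tiling instance} is a tuple $I=(m,\gamma,H,V)$ with $m\ge3$ and $H,V\subset\llb1,\gamma\rrb^2$. A \emph{solution} is an infinite sequence $g_1,g_2,\dots$ such that $(g_i,g_{i+1})\in H$ and $(g_i,g_{i+m})\in V$ for all $i$. The following encoding is routine, but we need its parameters.

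\begin{proposition}\label{prop:tiling}
From $r\ge2$ DFAs of total size $\nu$, one can compute a tiling instance with $m=2r$ and $\gamma\le\nu^6$ that has a solution if and only if the DFAs accept a common word. The computation uses space $O(\log\nu)$, with a constant independent of $r$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the common alphabet, and let $s$ be the maximum of $2$ and the numbers of states. We use the new letters $(a,j)\in\Delta\times\llb1,r\rrb$ and $\#$. In each DFA, $(a,j)$ acts as $a$, while $\#$ sends accepting states to the initial state and is undefined elsewhere.

Add $r$ automata with states $\llb0,s-1\rrb$. In the $i$th of them, $\#$ sends every state to $0$. The letter $(a,j)$ has only the transition $s-1\to0$ if $i<j$, has the transitions $x\to x+1$ for $x<s-1$ if $i=j$, and is the identity if $i>j$. These automata form a counter in base $s$. Every letter other than $\#$ increases it by one, and a suitable $j$ exists unless its value is $s^r-1$.

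An infinite word that all $2r$ automata can read, from any states, therefore contains $\#$ infinitely often. Between consecutive occurrences it spells a word accepted by all the given DFAs. Conversely, a shortest common word has length less than $s^r$, and can be repeated forever with separators $\#$.

Index the transitions of the $2r$ automata by their automaton, source, and letter. This uses $\gamma=2rs(r|\Delta|+1)\le\nu^6$ indices. Put $(g,g')\in H$ if $g$ is a transition of automaton $i$, $g'$ is a transition of the cyclically next automaton, and their letters agree unless $i=2r$. Put $(g,g')\in V$ if the target of $g$ is the source of $g'$. After fewer than $2r$ initial terms are removed, a solution is precisely a list of the transitions taken along a common infinite word.
\end{proof}

The FSA that simulates a tiling instance will have one permanent run, which creates a branch every $L$ steps. Each branch stores a value $g_i$ and dies early if a constraint on $g_i$ fails. The delay is chosen so that every branch is needed to maintain ambiguity. To save states, we allow a state to play different roles at different times. The next definition says how much reuse is safe.

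\begin{definition}[Relay]\label{def:relay}
Let $m\ge3$, $\gamma\ge1$, and $K\ge m^2$ be integers. Put $L=\lceil K/m\rceil$, so that
\begin{equation}\label{eq:L}
(m-1)L<K\le mL.
\end{equation}
An \emph{$(m,\gamma,K)$-relay} is a finite set $X$, partitioned into \emph{blocks}, with an element $x(j,a,g)\in X$ for each \emph{phase} $j\in\llb0,L-1\rrb$, \emph{age} $a\in\llb0,m+1\rrb$, and \emph{value} $g\in\llb1,\gamma\rrb$. Writing $X_j$ for the set of all $x(j,a,g)$ with phase $j$, we require the following.
\begin{enumerate}
\item[(v)] For each fixed $j$, the elements $x(j,a,g)$ are distinct, and two of them lie in the same block if and only if they have the same age.
\item[(vi)] If $j\ne j'$, then $X_j\cap X_{j'}$ meets at most two blocks.
\item[(vii)] Each set $\{x(j,a,g),x(j,b,h)\}$ with $a<b$ has a \emph{rank}, which depends only on the set and lies in a linearly ordered set of size less than $2K$. For fixed $a,b,g,h$, the rank strictly increases with $j$. A larger $b$ gives a strictly larger rank, whatever the other parameters are.
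\end{enumerate}
\end{definition}

Given a relay and a tiling instance $I=(m,\gamma,H,V)$, define an FSA $\Scal_I$ with state set $X$. Put $u_j=x(j,0,1)$, and let $u_0$ be the initial state. The events are $e_0,\dots,e_{L-2}$, $f_1,\dots,f_\gamma$, and $\#$. Each is its own label, and the transitions are as follows.
\begin{itemize}
\item Under $e_j$: $u_j\to u_{j+1}$, and $x(j,a,g)\to x(j+1,a,g)$ for all $a\ge1$ and all $g$.
\item Under $f_h$: $u_{L-1}\to u_0$ and $u_{L-1}\to x(0,1,h)$. Also $x(L-1,a,g)\to x(0,a+1,g)$ for $1\le a\le m$ and all $g$, provided that $(g,h)\in H$ if $a=1$, and $(g,h)\in V$ if $a=m$.
\item Under $\#$: every state goes to $u_0$.
\end{itemize}
This FSA satisfies Assumption~\ref{ass}, and (i) fails for it. Adding unused elements to $X$ preserves Definition~\ref{def:relay}, so $\Scal_I$ can be given any larger number of states.

\begin{proposition}\label{prop:sim}
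The FSA $\Scal_I$ is $K'$-SPD for some $K'$. It is not $K$-SPD if and only if $I$ has a solution.
\end{proposition}

\begin{proof}
We first record three properties.
\begin{enumerate}
\item[(viii)] Under a label other than $\#$, each state has at most one predecessor.
\item[(ix)] Every current-state estimate has at most one state in each block.
\item[(x)] If distinct states $x,\bar x$ of an estimate have successors $y,\bar y$ under the same label other than $\#$, then $\{y,\bar y\}$ has larger rank than $\{x,\bar x\}$.
\end{enumerate}
Property (viii) follows from (v). Property (ix) holds initially and after $\#$. It is preserved by the other labels: the states of an estimate that can read such a label have distinct ages in its source phase, so their successors have distinct ages in the next phase. Property (x) follows from (vii), since $e_j$ advances the phase while keeping ages and values, and $f_h$ increases the larger of the two ages.

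The label $\#$ leads to the diagonal of $\CCa(\Scal_I)$. Hence (x) excludes (ii), and Theorem~\ref{thm:menger} gives the first assertion. By Theorem~\ref{thm:neg}, it remains to show that (iii) holds if and only if $I$ has a solution.

``if'': For a solution $g_1,g_2,\dots$, let
\begin{equation}\label{eq:word}
w=e_0\cdots e_{L-2}f_{g_1}\;e_0\cdots e_{L-2}f_{g_2}\cdots.
\end{equation}
At time $iL+j$, with $i\ge1$ and $0\le j<L$, the estimate contains $u_j$ and $x(j,1,g_i)$. The first state can read the rest of $w$. The second passes the tests at $f_{g_{i+1}}$ and $f_{g_{i+m}}$, so it can read the next $L-1-j+mL\ge K$ labels. All times from $L$ on are $K$-ambiguous.

``only if'': Let all times $t\ge t_0\ge1$ be $K$-ambiguous in $w\in\Sigma^\omega$. Then $w_t\ne\#$ for $t\ge t_0$. We claim that
\begin{equation}\label{eq:three}
|\Mt_w(t,t+1)|\ge3\qquad\text{for }t\ge t_0+K.
\end{equation}
Otherwise $\Mt_w(t,t+1)=\Mt_w(t,t+K)=\{y,\bar y\}$ with $y\ne\bar y$. Two distinct states of $\Mt_w(t+1-K,t+1)$ start paths that follow $w$ until time $t+1$. By (viii) these paths never meet, so at time $t$ they occupy $y$ and $\bar y$. Cut them there, and continue from $y$ and $\bar y$ until time $t+K$. By (viii) and (x), the pairs at the $2K$ times $t+1-K,\dots,t+K$ have strictly increasing ranks. This contradicts (vii) and proves \eqref{eq:three}.

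Say that $e_j$ has phase $j$ and $f_h$ has phase $L-1$. Let $t\ge t_0+K$, and let $w_t$ and $w_{t+1}$ have phases $j$ and $j'$. Then $\Mt_w(t,t+1)\subset X_{(j+1)\bmod L}\cap X_{j'}$. By \eqref{eq:three} and (ix), this intersection meets three blocks, so (vi) gives $j'=(j+1)\bmod L$. Consequently a suffix of $w$ starting after time $t_0$ has the form \eqref{eq:word} for some $g_1,g_2,\dots$.

Consider the time just before $f_{g_{i+1}}$ in this suffix, where $i\ge1$. It is $K$-ambiguous, so its estimate contains a state $x(L-1,a,g)$ with $a\ge1$ that can read the next $K$ labels. By \eqref{eq:L}, these include $f_{g_{i+1}},\dots,f_{g_{i+m}}$. Each of these $m$ labels increases the age, which cannot exceed $m+1$. Thus $a=1$. Tracing the state back through $e_{L-2},\dots,e_0$ shows that $x(0,1,g)$ is a target of $f_{g_i}$, so $g=g_i$. The two tests that it passes say that $(g_i,g_{i+1})\in H$ and $(g_i,g_{i+m})\in V$.
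\end{proof}

Our first relay uses the lines over a prime field as phases.

\begin{proposition}\label{prop:lines}
For $m\ge3$, $\gamma\ge1$, and $K\ge m^2$, there is an $(m,\gamma,K)$-relay with at most $4(m+2)\gamma\sqrt K$ elements. The table of the $x(j,a,g)$ can be computed in space $O(\log(\gamma K))$.
\end{proposition}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $2\sqrt K\le p\le4\sqrt K$. Then $p>m+1$ and $p^2\ge L$. Let $X=\llb0,m+1\rrb\times\llb1,\gamma\rrb\times\Z_p$, with blocks given by the first coordinate. For $j=\alpha p+\beta$ with $0\le\alpha,\beta<p$, put
\[
x(j,a,g)=(a,\ g,\ \alpha+\beta a\bmod p).
\]
Condition (v) is clear. Two elements of $X_j$ in different blocks determine $\alpha$ and $\beta$, and hence $j$. This proves (vi). It also lets us rank $\{x(j,a,g),x(j,b,h)\}$, with $a<b$, by $(b,j)$ in lexicographic order. There are $(m+1)L\le2(m-1)L<2K$ ranks, so (vii) holds.
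\end{proof}

For a function $K(n)$, \emph{verifying $K(n)$-SPD} means deciding whether a given FSA is $K(n)$-SPD, where $n$ is its number of states.

\begin{theorem}\label{thm:pspace}
Let $K(n)$ be computable in time polynomial in $n$. Suppose that $n^\varepsilon\le K(n)\le n^{2-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then verifying $K(n)$-SPD is $\PSPACE$-complete, even under Assumption~\ref{ass} with all events observable.
\end{theorem}

\begin{proof}
Membership follows from Corollary~\ref{cor:upper}. Given $r\ge2$ DFAs, compute the instance $I$ of Proposition~\ref{prop:tiling}. Put $n=(4(m+2)\gamma)^C$ for a sufficiently large fixed integer $C\ge2/\varepsilon$. Then $K(n)\ge m^2$, and Proposition~\ref{prop:lines} gives an $(m,\gamma,K(n))$-relay with at most $n^{\varepsilon/2}n^{1-\varepsilon/2}=n$ elements. So we can construct $\Scal_I$, with exactly $n$ states, in polynomial time. By Proposition~\ref{prop:sim}, it is $K(n)$-SPD exactly when the DFAs accept no common word. Hardness follows from Proposition~\ref{prop:dfa}.
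\end{proof}

\begin{remark}\label{rem:binary}
If $K$ is part of the input, in unary, then two labels suffice for $\PSPACE$-hardness. Given $I$, put $K=(m+2)(\gamma+1)$. Take a deterministic automaton that counts the letters it reads and reads at most $K$ of them. Let it read a word of length $K$ exactly when the word begins with
\[
0^i1\,0^{g_0}1\cdots0^{g_m}1,
\]
where $0\le i\le\gamma$, $g_0,\dots,g_m\in\llb1,\gamma\rrb$, $(g_0,g_1)\in H$, and $(g_0,g_m)\in V$. It needs to store only $g_0$ and three counters, so it has polynomial size. Add a new initial state that, under both letters, goes to itself and to the old initial state. Only these two states can read $K$ letters. Hence a time $t\ge1$ is $K$-ambiguous exactly when $w[t,t+K]$ has the displayed form, and (iii) holds exactly when $I$ has a solution.
\end{remark}

\subsection{The threshold for quadratic delays}

In Proposition~\ref{prop:lines}, a pair of states serves only one pair of ages and one pair of values. To approach delay $n^2/2$ we must remove both losses. We first treat the ages, by making all pairs $\{a,b\}$ with the same larger age $b$ run through nearly the same pairs of points. The set $D$ in the proof is a multiplicative F{\o}lner set \cite{Folner}, a standard device for obtaining approximate invariance.

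\begin{proposition}\label{prop:design}
Let $m\ge3$ and $\eta>0$. There are an integer $q$, injections $\varphi_1,\dots,\varphi_J:\llb0,m+1\rrb\to\llb1,q\rrb$, and a linear order $\prec$ on the two-element subsets of $\llb1,q\rrb$, such that
\[
(m+1)J\ge(1-\eta)\,q^2/2
\]
and the following hold for all ages $a<b$ and $a'<b'$.
\begin{enumerate}
\item[(xi)] If $i<i'$, then $\varphi_i(\{a,b\})\prec\varphi_{i'}(\{a,b\})$.
\item[(xii)] If $b<b'$, then $\varphi_i(\{a,b\})\prec\varphi_{i'}(\{a',b'\})$ for all $i,i'$.
\item[(xiii)] If $i\ne i'$, then the images of $\varphi_i$ and $\varphi_{i'}$ share at most two points.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: independent differences.}
Choose distinct primes $\pi_{ab}>m+1$ for $0\le a<b\le m+1$. By the Chinese remainder theorem there are positive integers $z_0<\dots<z_{m+1}$ whose residues modulo each $\pi_{ab}$ are pairwise distinct, except that $z_a\equiv z_b$. Put $z_{ab}=z_b-z_a$. The prime $\pi_{ab}$ divides $z_{ab}$ and no other of these differences. So a product $\prod z_{ab}^{e_{ab}}$ determines its exponents.

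\emph{Step 2: dilations.}
For a positive integer $\kappa$, let $D$ be the set of products $\prod z_{ab}^{e_{ab}}$ with nonnegative integer exponents such that
\[
\sum_{a=0}^{b-1}e_{ab}=\kappa\qquad\text{for every }b\in\llb1,m+1\rrb.
\]
Define $D_b$ in the same way, except that the sum for this one $b$ is $\kappa+1$. By Step 1, the sets $D_b$ are pairwise disjoint, and
\begin{equation}\label{eq:folner}
z_{ab}D\subset D_b,\qquad
\frac{|D_b|}{|D|}=\binom{\kappa+b}{b-1}\Big/\binom{\kappa+b-1}{b-1}=\frac{\kappa+b}{\kappa+1}.
\end{equation}

\emph{Step 3: a sparse graph.}
Put $Z=z_{m+1}\max D$, and let $U$ be a positive integer. Join $v<v'$ in $\llb1,U+Z\rrb$ if $v'-v\in D_b$ for some $b$. We call $b$ the \emph{level} of this edge, $v'-v$ its \emph{length}, and $v$ its \emph{lower end}. Let $G$ be the resulting graph without its isolated vertices. By \eqref{eq:folner}, its number of edges satisfies
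\begin{equation}\label{eq:edges}
e(G)\le(U+Z)(m+1)|D|\,\frac{\kappa+m+1}{\kappa+1}.
\end{equation}
For $(d,u)\in D\times\llb1,U\rrb$, put $\psi_{d,u}(a)=u+z_ad$. This map sends $\{a,b\}$, with $a<b$, to an edge of level $b$, length $z_{ab}d$, and lower end $u+z_ad$. For fixed $a,b$, the pair (length, lower end) therefore increases lexicographically with $(d,u)$.

Suppose that the images of $\psi_{d,u}$ and $\psi_{d',u'}$ share three points, which come from ages $a<b<c$ and $a'<b'<c'$ respectively. Both maps are increasing, so comparing the two gaps gives $z_{ab}z_{b'c'}=z_{a'b'}z_{bc}$. Since $(a,b)\ne(b,c)$, Step 1 forces $(a,b)=(a',b')$. Then $d=d'$ and $u=u'$.

\emph{Step 4: filling a complete graph.}
By Proposition~\ref{prop:wilson}, for arbitrarily large $q$ the complete graph on $\llb1,q\rrb$ splits into $\binom q2/e(G)$ copies of $G$. Number the copies, and fix an isomorphism from $G$ to each. Transfer levels, lengths, and lower ends along these isomorphisms. Let the $\varphi_i$ be the compositions of the $\psi_{d,u}$ with the isomorphisms, listed lexicographically by (copy, $d$, $u$). Let $\prec$ order the edges lexicographically by
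\[
(\text{level},\ \text{copy},\ \text{length},\ \text{lower end}).
\]
Step 3 gives (xi) and (xii), and it gives (xiii) within one copy. Images in different copies are cliques of edge-disjoint graphs, so they share at most one point. Finally, $J=|D|U\binom q2/e(G)$, and \eqref{eq:edges} yields
\[
(m+1)J\ge\frac{q^2}2\cdot\frac{\kappa+1}{\kappa+m+1}\cdot\frac U{U+Z}\cdot\frac{q-1}q.
\]
Choose $\kappa$, then $U$, and then $q$ sufficiently large.
\end{proof}

Next we treat the values. We replace each point by a copy of $\Z_p$ and store a value as a small displacement within that copy.

\begin{proposition}\label{prop:dense}
Fix a rational $c\in[\frac14,\frac12)$ and an integer $m\ge3$ with $\frac m{m+1}>2c$. There is $n_0$ such that, whenever
\[
n\ge n_0,\qquad1\le\gamma\le n^{1/7},\qquad m^2\le K\le cn^2,
\]
there is an $(m,\gamma,K)$-relay with at most $n$ elements. A machine depending on $c$ and $m$ computes its table on a binary work tape in space $C\log n$, where $C$ is an absolute constant.
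\end{proposition}

\begin{proof}
For $K\le n$, Proposition~\ref{prop:lines} suffices when $n$ is large. Let $K>n$. Fix $\eta>0$ with $(1-\eta)\frac m{m+1}>2c$, and fix $q$, $J$, the $\varphi_i$, and $\prec$ from Proposition~\ref{prop:design}. Asymptotic notation below refers to $n\to\infty$ with these objects fixed, uniformly in $\gamma$ and $K$.

\emph{Construction.}
Let $p$ be the largest prime with $c(qp)^2\le K$. Then $qp\le n$. By the prime number theorem, $c(qp)^2=(1-o(1))K$, so $p=\Omega(\sqrt n)$. Put
\[
B=3q\gamma(m+1)^2,\qquad
\xi(a,g)=q!\,g\,(1+aB+a^2B^2),\qquad
W=3q\,\xi(m+1,\gamma).
\]
Thus $0<\xi(a,g)\le W/(3q)$ for all ages and values. Also $W=O(\gamma^3)=O(n^{3/7})=o(p)$, so we may assume $p>2W>q$.

Let $X=\llb1,q\rrb\times\Z_p$, with blocks given by the first coordinate. List the triples
\[
(i,\alpha,\beta)\in\llb1,J\rrb\times\llb W,p-1-W\rrb^2
\]
lexicographically, and use the first $L=\lceil K/m\rceil$ of them as phases. There are enough triples for large $n$, because
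\[
mJ(p-2W)^2\ge(1-o(1))\,\frac m{m+1}\cdot\frac{1-\eta}{2c}\,K\ge K.
\]
For the phase $j$ given by $(i,\alpha,\beta)$, define
\[
x(j,a,g)=\bigl(\varphi_i(a),\ \alpha+\beta\varphi_i(a)+\xi(a,g)\bmod p\bigr).
\]
Condition (v) holds because $\varphi_i$ is injective and, for fixed $a$, the numbers $\xi(a,g)$ are distinct and lie between $0$ and $p$.

\emph{Condition {\rm(vi)}.}
Suppose that the phases $(i,\alpha,\beta)$ and $(i',\alpha',\beta')$ share elements in three distinct blocks $v_1,v_2,v_3$. By (xiii), $i=i'$. So these elements have the same three distinct ages $a_1,a_2,a_3$ in both phases. If their values are $g_k$ in the first phase and $g'_k$ in the second, then
\begin{equation}\label{eq:cong}
\xi(a_k,g_k)-\xi(a_k,g'_k)\equiv(\alpha'-\alpha)+(\beta'-\beta)v_k\pmod p,\qquad k=1,2,3.
\end{equation}
Multiply these congruences by $\lambda_1=v_2-v_3$, $\lambda_2=v_3-v_1$, and $\lambda_3=v_1-v_2$, and add. The right side vanishes. The left side has absolute value at most $W<p$, so it is zero as an integer. With $\mu_k=\lambda_k(g_k-g_k')$, division by $q!$ gives
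\[
\sum_k\mu_k+B\sum_k\mu_ka_k+B^2\sum_k\mu_ka_k^2=0.
\]
Each of the three sums has absolute value less than $B$. Reducing modulo $B$ successively shows that all three are zero. The Vandermonde matrix of $a_1,a_2,a_3$ is invertible, so $\mu_k=0$ and $g_k=g'_k$ for all $k$. Now \eqref{eq:cong} gives $\alpha=\alpha'$ and $\beta=\beta'$, so the phases are equal.

\emph{Condition {\rm(vii)}.}
For elements $(v,y)$ and $(v',y')$ with $v\ne v'$, there are unique $\alpha^*,\beta^*\in\llb0,p-1\rrb$ with
\[
y\equiv\alpha^*+\beta^*v,\qquad y'\equiv\alpha^*+\beta^*v'\pmod p.
\]
Give the pair the rank $(\{v,v'\},\alpha^*,\beta^*)$. Order ranks lexicographically, using $\prec$ in the first coordinate. There are $\binom q2p^2<K/(2c)\le2K$ ranks.

Consider $\{x(j,a,g),x(j,b,h)\}$ in the phase $(i,\alpha,\beta)$, and put
\[
v=\varphi_i(a),\qquad v'=\varphi_i(b),\qquad\zeta=\frac{\xi(b,h)-\xi(a,g)}{v'-v}.
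\]
The number $\zeta$ is an integer, since $q!$ divides the numerator. Substitution shows that
\[
\alpha^*=\alpha+\xi(a,g)-v\zeta,\qquad\beta^*=\beta+\zeta
\]
modulo $p$. These equalities also hold in $\Z$, because both shifts have absolute value at most $W$ and $\alpha,\beta\in\llb W,p-1-W\rrb$. The shifts do not depend on $\alpha$ or $\beta$. So for fixed $a,b,g,h$ and $i$, the rank increases with $(\alpha,\beta)$. When $i$ increases, the rank increases by (xi). A larger $b$ gives a larger rank by (xii).

\emph{Space.}
The maps $\varphi_i$ are fixed and can be stored in the finite control. Finding $p$ and listing the table require arithmetic on an absolute constant number of integers. For $n\ge n_0$ all of them are at most $n^3$.
\end{proof}

\begin{theorem}\label{thm:delay}
Among the FSAs with $n$ states that are $K$-SPD for some $K$, let $d(n)$ be the largest value of the least such $K$. Then
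\[
\Bigl(\frac12-o(1)\Bigr)n^2\le d(n)\le\binom n2.
\]
The lower bound holds even under Assumption~\ref{ass} with all events observable.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:menger}. Fix $c$ and $m$ as in Proposition~\ref{prop:dense}. Apply it with $\gamma=1$ and $K=\lfloor cn^2\rfloor$, and let $H=V=\{(1,1)\}$. This instance $I$ has a solution. By Proposition~\ref{prop:sim}, for all large $n$ we obtain an FSA $\Scal_I$ with $n$ states whose least delay exists and exceeds $cn^2$. Finally, $c$ can be taken arbitrarily close to $\frac12$.
\end{proof}

\begin{theorem}\label{thm:notNL}
Let $K(n)$ be computable in space $O(\log n)$. Suppose that $K(n)\to\infty$, and that $K(n)\le cn^2$ for some $c<\frac12$ and all large $n$. Then verifying $K(n)$-SPD does not belong to $\NL$, even under Assumption~\ref{ass} with all events observable.

In particular, for rational $c>0$, verifying $\lfloor cn^2\rfloor$-SPD belongs to $\NL$ if and only if $c\ge\frac12$.
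\end{theorem}

\begin{proof}
By increasing $c$, we may assume that it is rational and at least $\frac14$. Suppose that the problem belongs to $\NL$. Then so does its complement. Fix a nondeterministic logarithmic-space machine for the complement.

Fix any $r\ge2$ with $\frac{2r}{2r+1}>2c$. Given $r$ DFAs of total size $\nu$, form the instance $I$ of Proposition~\ref{prop:tiling}, and put $n=\nu^{42}$. Then $m=2r$ and $\gamma\le n^{1/7}$. Apart from finitely many inputs, which the finite control can handle, Proposition~\ref{prop:dense} applies with $K=K(n)$. It gives an FSA $\Scal_I$ with exactly $n$ states and at most $n^2$ labels. By Proposition~\ref{prop:sim}, this FSA is not $K(n)$-SPD exactly when the DFAs accept a common word.

Run the fixed machine on $\Scal_I$, recomputing each input symbol when it is needed. The size of $\Scal_I$ is bounded by a power of $\nu$ whose exponent is independent of $r$. The space used to compute $K(n)$, $I$, and the relay is $O(\log\nu)$, with a constant independent of $r$. So the intersection problem for $r$ DFAs is decided nondeterministically on a binary work tape in space $C'\log\nu$, where $C'$ is independent of $r$. For large $r$ this contradicts Proposition~\ref{prop:dfa}.

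For the last assertion, it remains to note that $\lfloor cn^2\rfloor\ge\binom n2$ when $c\ge\frac12$, so Corollary~\ref{cor:upper} applies.
\end{proof}

\section{Conclusion}\label{sec:conc}

The detector and the unextended self-composition verify strong periodic detectability at the two ends of a scale of delays. The scale stabilizes by delay $\binom n2$, and asymptotically no earlier. Verification belongs to $\NL$ at both ends, but it is $\PSPACE$-complete for the delays $\lfloor n^\theta\rfloor$ with rational $0<\theta<2$.

Two questions remain. For the delays $\lfloor cn^2\rfloor$ with rational $0<c<\frac12$, we have placed the problem in $\PSPACE$ and outside $\NL$, but have not determined its exact complexity. The design in Proposition~\ref{prop:design} grows too quickly with $m$ to give $\PSPACE$-hardness there. Also, our relays use one label for each phase, and we do not know the largest least delay when the number of labels is fixed.

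\end{document}
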